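# Stable but Exploitable: Lower Bounds for Stabilized Decision-Aware Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic decision-aware models are usually trained with an auxiliary loss that ties the prediction to the observed next state. This stabilizer biases value estimates under noise, and Voelcker et al. (2023) ask for one that does not. We study how much a change of loss can achieve, for one-step population losses and a fixed encoder.

We construct an MDP with arbitrarily small noise in which every loss comparable to a power of the next-state error leads to a nearly worthless policy, once it is minimized over a large enough class of Lipschitz observation-space models. This includes a loss whose pointwise minimizers are exactly unbiased. Removing the stabilizer, or adding one latent coordinate that the critic reads, gives an optimal policy. The example follows from a topological lower bound whose capacity threshold is tight up to a logarithm for actions of dimension at least two. For smooth critics with nondegenerate critical points, we also find the least worst-case small-noise bias of continuous stabilized losses with unique minimizers, including its constant.

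## 1 Introduction

A decision-aware model only has to predict the expected value of the next state (Farahmand, 2018; Schrittwieser et al., 2020). This makes deterministic models attractive even in noisy environments. Voelcker et al. (2023, Proposition 1) prove that, for a bijective encoder and under continuity, compactness and connectedness assumptions, some *measurable* deterministic model predicts this value exactly.

Practice differs from this result in two ways. Neural networks are continuous, and they are trained with an additional stabilizing loss. Voelcker et al. observe that the usual stabilizer is biased and leave the design of an unbiased one open (their Section 4.3 and Appendix A.4).

We show that the two differences interact. A continuous model that is accurate on the boundary of the action set has to fill in the region that this boundary encloses. It then predicts that some action reaches the best state in that region, even if noise makes this nearly impossible. Such actions contribute almost nothing to the training loss, but a planner selects them.

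**Research question:** We ask (a) whether a better stabilizer can prevent this failure, (b) how the failure depends on model capacity, and (c) how small the bias of a stabilized loss can be.

**Contributions:** All results concern one-step population losses with a fixed encoder.

(a) Suppose that, on an outer band of actions, the expected loss is comparable to a power of the distance from a Lipschitz target, with condition number $K$. We prove a topological lower bound on the value promised by every near-minimizer among $L$-Lipschitz models, for $L\gtrsim K\log(2K)$ (Proposition 1). In one explicit MDP, every such observation-space model forfeits almost the entire return (Proposition 2).

(b) For the standard loss with stabilizer weight $\beta$ and a distance-to-goal critic in dimension at least two, the transition occurs at $\beta L\asymp1$. Models well below this capacity are uniformly accurate, provided $L$ exceeds a constant. Models well above it are exploitable (Proposition 3).

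(c) Consider continuous stabilized losses with unique minimizers, noise of radius $\sigma\to0$, and a smooth critic $V$ with nondegenerate critical points. The optimal coefficient of $\sigma^2$ in the worst-case bias is half the largest norm of $\nabla^2V$ at a critical point. Without critical points, we construct a loss that is exactly unbiased for small noise (Proposition 4).

## 2 Background

**Reinforcement learning:** We consider discounted MDPs with action set $\mathcal A=[-1,1]^d$. States are encoded in $\mathcal Z=[-M,M]^D$ with $M\ge1$. At a fixed current state, action $a$ produces a random encoded next state $Y_a$. A critic is a continuous function $V:\mathcal Z\to\mathbb R$, and we set $\bar V(a)=\mathbb E V(Y_a)$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

**Model-based RL:** A deterministic model at this state is a map $f:\mathcal A\to\mathcal Z$. The planner uses $V(f(a))$ in place of $\bar V(a)$. We measure capacity by a Lipschitz constant, and $\mathcal F_L$ denotes all models that are $L$-Lipschitz in the maximum norm. An observation-space model uses the identity encoder.

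### 2.1 Stabilized model losses

A loss is a bounded Borel function $\ell:\mathcal Z\times\mathcal Z\to[0,\infty)$ of the prediction and the observation. It may depend on the critic in any way. We define
$$\bar\ell(z,a)=\mathbb E\,\ell(z,Y_a),\qquad \mathcal L(f)=\int_{\mathcal A}\bar\ell(f(a),a)\,da .$$

**Standard loss:** IterVAML with a latent self-prediction (BYOL) term of weight $\beta$ is
$$\ell_\beta(z,y)=(V(z)-V(y))^2+\beta|z-y|^2 .$$
If the MuZero target has conditional mean $V(y)$, using it in place of $V(y)$ changes $\mathcal L$ only by a constant.

**Stable losses:** Let $\mathcal O=\{a\in\mathcal A:\|a\|\ge1/2\}$ be the outer actions. Fix a 1-Lipschitz map $F:\mathcal A\to\mathcal Z$, typically the noise-free dynamics, and an exponent $q>0$. A loss is *$K$-stable* with weight $\beta>0$ if
$$\beta\|z-F(a)\|^q\le\bar\ell(z,a)-\bar\ell(F(a),a)\le K\beta\|z-F(a)\|^q\qquad(z\in\mathcal Z,\ a\in\mathcal O).\tag{1}$$
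Nothing is assumed about the loss or the transitions at the remaining actions.

If $Y_a=F(a)$ on $\mathcal O$, any loss comparable to $\|z-y\|^q$ is stable. This includes $\ell_\beta$ for a Lipschitz critic, with $K=D+\operatorname{Lip}(V)^2/\beta$.

We call $f\in\mathcal F_L$ an *$\eta$-minimizer* if $\mathcal L(f)\le\inf_{\mathcal F_L}\mathcal L+\beta\eta$.

## 3 Analysis of stabilized losses in stochastic environments

We first bound the value that a trained model promises to the planner, and then turn this bound into a loss of return. All proofs are in Appendix A.

### 3.1 A lower bound for every stable loss

Define the *pass level* of the critic by
$$v_{\rm pass}=\inf\Big\{\max_{a\in\mathcal A}V(g(a)):\ g:\mathcal A\to\mathcal Z\text{ continuous},\ g=F\text{ on }\partial\mathcal A\Big\}.$$

**Proposition 1.** *Assume $v_{\rm pass}>\max_{\mathcal O}V\circ F$. There are $c,C>0$, depending only on $V,F,d,M,q$, with the following property. For every transition law, every $K$-stable loss and every $L\ge CK\log(2K)$, each $cL^{1-d}$-minimizer $f\in\mathcal F_L$ satisfies*
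$$\max_{a\in\mathcal A}V(f(a))\ge v_{\rm pass}.$$
*Moreover, if $V=W\circ\psi$ for a continuous $\psi:\mathcal Z\to\mathbb R^d$ such that $\psi\circ F$ is injective, then $v_{\rm pass}=\max_{\mathcal A}V\circ F$.*

The last condition holds with $\psi$ the identity whenever $D=d$ and $F$ is injective. It also covers wider latent spaces whose critic only reads a decoded $d$-dimensional state. In these cases the model promises at least the noise-free optimum, whatever the inner actions really do.

A small loss alone does not imply the bound. For $d\ge2$, a model can avoid a peak of $V$ by making large state errors on a thin tube that runs to $\partial\mathcal A$, and the cost of this tube vanishes as $L$ grows. The main step of the proof shows that near-minimizers have no such tube. It uses only modifications on $\mathcal O$, which is why the loss elsewhere is irrelevant.

### 3.2 Consequences for the policy

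Fix $d\ge1$, $\gamma,\varepsilon\in(0,1)$ and $\sigma\in(0,1/8]$, and put $\tau=\sigma\varepsilon^{1/d}$. Let the state space be $\mathcal Z=[-1,1]^d$ and let $F(a)=a$. From every state, the next state is
$$Y_a=a+\nu(a)\xi,\qquad \nu(a)=\min\{\sigma,(1/2-\|a\|)_+\},\qquad \xi\sim\operatorname{Unif}[-1,1]^d .$$
The reward is known to the agent and equals $r(x,a)=R(x)+b(a)$, where
$$R(x)=(1-\|x\|/\tau)_+,\qquad b(a)=(1-\varepsilon)\gamma\,(8\|a\|-7)_+ .$$
The agent can aim at a small target that it will almost always miss, or collect a reliable bonus.

Starting from $V_0=R$, it fits a model $f_k$ for the critic $V_k$ and updates
$$V_{k+1}(x)=\max_a\big[r(x,a)+\gamma V_k(f_k(a))\big].\tag{2}$$
A greedy policy is one that selects maximizers in (2).

**Proposition 2.** *There are $c,C>0$, depending only on $d$ and $q$, such that the following hold in this MDP from any starting state $x$ with $R(x)=0$.*

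*(a) Let $L\ge CK\log(2K)$, and let each $f_k$ be a $cL^{-d}$-minimizer in $\mathcal F_L$ of any $K$-stable loss. Then every greedy policy $\pi_k$ satisfies*
$$V^{\pi_k}(x)\le\frac{\varepsilon\gamma}{1-\gamma},\qquad\text{whereas}\qquad V^*(x)\ge\frac{(1-\varepsilon)\gamma}{1-\gamma}\quad\text{and}\quad V_k(x)\to\frac{\gamma}{1-\gamma}.$$

*(b) Part (a) applies to $\ell_\beta$ with $K=d+8/\beta$. It also applies to a loss that is pointwise unbiased: for every $a$, its expected loss has minimizers over $\mathcal Z$, and each of them satisfies $V_k(z)=\bar V_k(a)$.*

*(c) If each $f_k$ instead minimizes the unstabilized loss $\ell_0$ over $\mathcal F_L$ with $L\ge2$, every greedy policy is optimal.*

*(d) Add a latent coordinate $t\in[-1,1]$, encode $y$ as $(y,0)$, and use the critic $V_k(z)+t$. The loss $(V_k(z)+t-V_k(y))^2+\beta|z-y|^2$ is stable. If each $f_k$ minimizes it over $\mathcal F_L$ with $L\ge3/\tau$, every greedy policy is optimal.*

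By (b), a stabilizer can be exactly unbiased over measurable models and still fail over every sufficiently large Lipschitz class. By (c), the failure is not an approximation error, since those classes contain an exact model. Part (d) is a variant of the known remedy of making the critic affine in the latent state (Wan et al., 2019). It shows that (a) cannot be extended to even one spare dimension.

## 4 Evaluating model capacity and loss choice

**How much capacity causes the failure?** For the standard loss we locate the threshold up to constants, and we allow noise at every action.

Let $D=d\ge2$, $V(z)=-|z|$ and $Y_a=a+\nu(a)\xi$. Here $\nu\ge0$ is any 1-Lipschitz function with $\nu(0)>0$, for example a constant. The noise $\xi$ is bounded, centered and not almost surely zero. Take $M$ large enough that $|Y_a|\le M$ almost surely for all $a$. The true optimum is $\max\bar V=-s_{\min}$, where $s_{\min}=\min_a\mathbb E|Y_a|>0$.

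**Proposition 3.** *There is a $C$, depending only on this environment, such that the following hold for $\ell_\beta$ with $0<\beta\le1$ and $L\ge C$.*

*(a) If $\beta L\ge C$, every minimizer in $\mathcal F_L$ has $\max_aV(f(a))=0$.*

*(b) If $\beta L\le1$, every minimizer in $\mathcal F_L$ has $\max_a|V(f(a))-\bar V(a)|\le C(\beta L)^{1/(d+2)}$.*

*(c) There is a $CL^{1-d}$-minimizer $g\in\mathcal F_L$ with $\max_aV(g(a))\le-s_{\min}/2$.*

Lowering $\beta$ therefore only postpones the failure to a larger model. Average errors do not reveal it either. The proof shows that the minimizers in (a) have mean squared value error $O(\beta^2+L^{-d})$, while the planner's error stays at $s_{\min}$.

This also shows how far Proposition 1 can be improved. When $\nu=0$ on $\mathcal O$, the loss is stable with $K=2d/\beta$, and $v_{\rm pass}=0$. By (b), the conclusion of Proposition 1 fails when $K$ is large and $L$ is a small multiple of $K$. By (c), the tolerance $L^{1-d}$ has the optimal order.

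**How small can the bias of the best loss be?** We now remove the capacity constraint. Let $V$ be smooth on $\mathbb R^D$, and let $U$ be a compact subset of the interior of $\mathcal Z$. Assume that every critical point of $V$ in $U$ is interior to $U$ and has an invertible Hessian. Let $\mathcal P_\sigma$ be the set of laws of $u+\xi$ with $u\in U$, $\mathbb E\xi=0$ and $|\xi|\le\sigma$.

Call a loss *well posed* if it is continuous, vanishes exactly when $z=y$, and has a unique expected-loss minimizer $m(p)\in\mathcal Z$ for all $p\in\mathcal P_\sigma$ when $\sigma$ is small. Its worst-case bias is
$$B_\ell(\sigma)=\sup_{p\in\mathcal P_\sigma}\big|V(m(p))-\mathbb E_pV\big| .$$

**Proposition 4.** *If $V$ has a critical point in $U$, then*
$$\inf_{\ell}\liminf_{\sigma\to0}\frac{B_\ell(\sigma)}{\sigma^2}=\inf_{\ell}\limsup_{\sigma\to0}\frac{B_\ell(\sigma)}{\sigma^2}=\frac12\max_{z\in U:\ \nabla V(z)=0}\|\nabla^2V(z)\|_{\rm op},$$
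*where the infima range over well-posed losses. If $V$ has no critical point in $U$, some well-posed loss comparable to $|z-y|^2$ has $B_\ell(\sigma)=0$ for all small $\sigma$.*

For BYOL alone, Taylor expansion gives the coefficient $\frac12\max_U\|\nabla^2V\|_{\rm op}$. Hence, for a nondegenerate quadratic critic with its critical point inside $U$, no well-posed loss improves on BYOL to leading order.

The unbiased loss has a simple description. It moves the prediction along the gradient flow of $V$ to the observed value, applies BYOL there, and adds the IterVAML term.

## 5 Related work

**Value-aware and expectation models:** Wan et al. (2019) show that predicting mean features suffices for linear critics. Voelcker et al. (2023) identify the bias of the squared stabilizer, and Voelcker et al. (2025) note that it agrees with the value-aware objective exactly for affine critics. These statements concern the pointwise minimizer of one particular stabilizer. We know of no earlier lower bound over all stable or all well-posed losses. Jiang (2024) gives counterexamples for multi-step reward prediction with stochastic models, which fail by a different mechanism.

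**Exploitation of learned models:** Bhamidipaty et al. (2026) show that, on rich policy sets, nontrivial and non-equivalent transition models rank some policies differently. You et al. (2026) show that a model with zero mean squared error can mislead a planner on a null set. Propositions 1 and 2 show that *every* near-minimizer is exploitable, with full action coverage and even when the class contains an exact model.

**Topological and variational methods:** Kvalheim and Sontag (2024) show that topological obstructions for autoencoders force uniform errors but can be confined to sets of small measure. In our setting the planner selects that small set.

Our tools are classical. The pass level and the intersection argument in Proposition 4 come from minimax theory (Rabinowitz, 1986). Lemma 1 adapts the hole-filling method of Widman (1971). The comparison of point and tube defects is inspired by Brezis, Coron and Lieb (1986). Proposition 4 is related in spirit to the nonexistence of continuous averaging rules on spheres (Chichilnisky, 1980).

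## 6 Conclusions

For critics with nondegenerate critical points, a well-posed stabilizer that is unbiased under small noise exists exactly when there is no critical point in the region of interest. Giving up well-posedness can restore pointwise unbiasedness. In our example this does not help, since every stable loss loses almost the entire return over large Lipschitz observation-space classes. One additional coordinate read by the critic is enough, which is an advantage of latent models that an analysis with bijective encoders cannot show.

We have not analyzed learned encoders, multi-step losses, finite samples or gradient training. We also leave open whether the logarithm in Proposition 1 is necessary.

## A Proofs and mathematical clarifications

We begin with two lemmas about near-minimizers on the outer actions. The topological facts we use are stated in Appendix A.2.

**Lemma 1 (Outer Accuracy Lemma).** *For every $\theta>0$ there is a $C=C(\theta,d,M,q)\ge3$ such that, for a $K$-stable loss and $L\ge CK\log(2K)$, every $\eta$-minimizer satisfies*
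$$\int_{\|a\|>3/4}\|f(a)-F(a)\|^q\,da\le\eta+\theta L^{-d}.$$

**Proof:** Since $K\ge1$, we have $L\ge2$. Put
$$w=\frac{2M}{L-1},\qquad t_j=\frac12+jw,\qquad J=\Big\lfloor\frac1{4w}\Big\rfloor,\qquad E_j=\int_{\|a\|>t_j}\|f-F\|^q .$$
Then $t_J\le3/4$ and $J\ge L/(16M)-1$.

For $0\le j<J$, let $h(a)=(L-1)(t_{j+1}-\|a\|)_+$ and define a competitor coordinatewise by
$$g_i=\operatorname{median}(F_i-h,\ f_i,\ F_i+h).$$
All three arguments are $L$-Lipschitz, so $g_i$ is too. Also $g_i$ lies between $f_i$ and $F_i$. Thus $g\in\mathcal F_L$ and $\|g-F\|\le\|f-F\|$ pointwise.

On $\|a\|\le t_j$ we have $h\ge2M$, so $g=f$. On $\|a\|\ge t_{j+1}$ we have $g=F$. Near-optimality and (1) give
$$\beta\eta\ge\mathcal L(f)-\mathcal L(g)\ge\beta E_j-K\beta(E_j-E_{j+1}).$$
Equivalently, $E_{j+1}-\eta\le(1-1/K)(E_j-\eta)$. Since $E_0\le2^d(2M)^q$, iteration yields
$$E_J\le\eta+2^d(2M)^q\exp\Big(1-\frac{L}{16MK}\Big).$$

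Finally, set $x=L/K\ge C\log(2K)$ and write
$$L^de^{-x/(16M)}=\big(K^de^{-x/(32M)}\big)\big(x^de^{-x/(32M)}\big).$$
The first factor is at most 1 when $C\ge32Md$. The second tends to 0 uniformly over $x\ge C\log2$ as $C\to\infty$. ∎

**Lemma 2.** *Fix $\delta\in(0,1/4]$. There are $c,C>0$, depending only on $\delta,d,M,q$, such that the following hold for a $K$-stable loss and $L\ge CK\log(2K)$.*

*(i) For every $cL^{1-d}$-minimizer there is a $t\in(3/4,1)$ with $\|f-F\|<\delta$ on $\{\|a\|=t\}$.*

*(ii) Every $cL^{-d}$-minimizer has $\|f-F\|<\delta$ on $\{\|a\|\ge7/8\}$.*

**Proof:** Put $h=\delta/(4L)\le1/32$. The map $f-F$ is $2L$-Lipschitz. If its norm is at least $\delta$ at $a_0$, then its norm is at least $\delta/2$ on $Q(a_0)=\{a\in\mathcal A:\|a-a_0\|<h\}$.

Suppose the conclusion of (i) fails. Choose such a point $a_i$ with $\|a_i\|=3/4+(2i-1)h$ for each $1\le i\le\lfloor1/(8h)\rfloor$. The sets $Q(a_i)$ are disjoint full cubes in $\{\|a\|>3/4\}$, and there are at least $1/(16h)$ of them. The integral in Lemma 1 is then at least
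$$(\delta/2)^q\,\frac{(2h)^d}{16h}=:c_1L^{1-d}.$$

Suppose the conclusion of (ii) fails at $a_0$. Then $Q(a_0)$ lies in $\{\|a\|>3/4\}$ and has volume at least $h^d$. The integral is at least $(\delta/2)^qh^d=:c_2L^{-d}$.

Both bounds contradict Lemma 1 for $c=\theta=\min(c_1,c_2)/3$. ∎

### A.1 Main propositions

**Proof of Proposition 1:** By uniform continuity, choose $\delta\le1/4$ such that $V(z)<v_{\rm pass}$ whenever $z\in\mathcal Z$ is within $\delta$ of $F(\mathcal O)$. Take $t$ from Lemma 2(i). By continuity, $\|f-F\|<\delta$ on a band $t\le\|a\|\le t'$ with $t<t'<1$.

Let $\chi:\mathcal A\to[0,1]$ be continuous, equal to 1 for $\|a\|\le t$ and to 0 for $\|a\|\ge t'$. The map $g=F+\chi\,(f-F)$ takes values in $\mathcal Z$ and equals $F$ on $\partial\mathcal A$. Hence $V(g(a))\ge v_{\rm pass}$ for some $a$. Our choice of $\delta$ rules out $\|a\|\ge t$. Therefore $g(a)=f(a)$, which proves the bound.

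For the last claim, let $g$ be continuous with $g=F$ on $\partial\mathcal A$. Fact 2 gives $\psi(g(\mathcal A))\supseteq\psi(F(\mathcal A))$, so $\max V\circ g\ge\max V\circ F$. Equality holds for $g=F$. ∎

**Proof of Proposition 2:** Write $\bar R(a)=\mathbb ER(Y_a)$. If $\|a\|>1/4$, then $\|Y_a\|>1/8\ge\tau$ and $\bar R(a)=0$. Otherwise $\nu(a)=\sigma$, and $\bar R(a)\le(\tau/\sigma)^d=\varepsilon$. Since the models do not depend on the current state, (2) gives $V_k=R+\alpha_k$ for constants $\alpha_k$. Likewise $V^*-R$ is constant, and the maximizers of $b+\gamma\bar R$ are optimal actions.

*(a)* Apply Lemma 2(ii) with $\delta=1/4$. For $\|a\|\ge7/8$ we get $\|f_k(a)-a\|<1/4$. There $R(f_k(a))=0$, and so
$$b(a)+\gamma R(f_k(a))\le(1-\varepsilon)\gamma .$$
By Fact 1, $f_k$ has a zero, which must lie in $\{\|a\|<7/8\}$. On this set $b=0$. Thus the maximum of $b+\gamma R\circ f_k$ equals $\gamma$, and every maximizer has $b(a)=0$.

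It follows that $\alpha_{k+1}=\gamma(1+\alpha_k)$, so $\alpha_k\to\gamma/(1-\gamma)$. A greedy policy earns 0 at time zero and at most $\varepsilon$ in expectation at each later time. Always choosing an action with $\|a\|=1$ earns $(1-\varepsilon)\gamma$ at every time.

*(b)* Let $a\in\mathcal O$, so that $Y_a=a$ and $R(a)=0$. If $R(z)>0$, then $\|z-a\|\ge3/8$. Hence $R(z)^2\le8\|z-a\|^2$ for all $z$, which gives the claim for $\ell_\beta$.

For the unbiased loss, let $\Omega=\{z\in\mathcal Z:\|z\|\ge3/8\}$. Define $P(z)=z$ on $\Omega$ and $P(z)=\frac38z/\|z\|$ elsewhere, with $P(0)=\frac38\mathbf e_1$. Set
$$\ell(z,y)=(R(z)-R(y))^2+|P(z)-P(y)|^2 .$$
For $a\in\mathcal O$ and $z\in\Omega$, we have $\ell(z,a)=|z-a|^2$. For $a\in\mathcal O$ and $z\notin\Omega$, we have $\|z-a\|\in[1/8,2]$ and $\ell(z,a)\in[1/64,1+4d]$. So (1) holds with $q=2$ and a $K$ that depends only on $d$.

With $\mu=\mathbb EP(Y_a)$, the expected loss is
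$$(R(z)-\bar R(a))^2+|P(z)-\mu|^2+\text{const}.$$
Let $w$ be a point of $\Omega$ nearest to $\mu$. It suffices to find a $z$ with $P(z)=w$ and $R(z)=\bar R(a)$. Such a point minimizes both terms at once, so every minimizer makes the first term vanish.

If $\bar R(a)=0$, take $z=w$. Otherwise $\|a\|\le1/4$, so $\|Y_a\|\le3/8$ and $\|\mu\|\le3/8$, which forces $\|w\|=3/8$. On the segment $(0,w]$ we have $P=w$, and $R$ takes every value in $[0,1)$, including $\bar R(a)$.

*(c)* The function $\bar R$ is $(2/\tau)$-Lipschitz. Hence $f(a)=\tau(1-\bar R(a))\mathbf e_1$ belongs to $\mathcal F_2$, and it satisfies $R\circ f=\bar R$. Up to a constant, the loss is $\int(R\circ f-\bar R)^2$. By continuity, every minimizer has $R\circ f=\bar R$ everywhere. Greedy actions therefore maximize $b+\gamma\bar R$.

*(d)* On $\mathcal O$ the loss is $(R(z)+t)^2+\beta|z-a|^2$. This is comparable to $t^2+|z-a|^2$, because $R(z)^2\le8\|z-a\|^2$. For each $a\in\mathcal A$, the unique minimizer of the expected loss is $(z,t)=(a,\bar R(a)-R(a))$. This map is $(3/\tau)$-Lipschitz, so it is the unique minimizer in $\mathcal F_L$. It predicts $\bar V_k$ exactly, and we conclude as in (c). ∎

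**Proof of Proposition 3:** Constants may change from line to line but do not depend on $\beta$ or $L$. Minimizers exist by the Arzelà–Ascoli theorem. Put
$$s(a)=\mathbb E|Y_a|,\qquad\rho(a)=\frac{s(a)+\beta|a|}{1+\beta}.$$
The function $\rho$ is $C$-Lipschitz. By Jensen's inequality, $|a|\le\rho\le s\le M$. Also $s-\rho\le\beta M$ and $\rho\ge s_{\min}/2$.

Up to a term independent of $z$, the expected loss is $(|z|-s(a))^2+\beta|z-a|^2$. Completing the square in $|z|$ replaces it, again up to such a term, by
$$e(z,a)=(1+\beta)(|z|-\rho(a))^2+2\beta(|z||a|-z\cdot a).\tag{3}$$
Both terms are nonnegative, and they vanish at $f^*(a)=\rho(a)a/|a|$ for $a\ne0$. Let $\mathcal E(f)=\int e(f(a),a)\,da$, which differs from $\mathcal L(f)$ by a constant. We build two competitors at scale $h=C_0/L\le1$, with $C_0$ a large constant.

*Point defect.* Let $u(a)=a/\max(|a|,h)$. The map $\rho u$ is $(C/h)$-Lipschitz and has Euclidean norm at most $M$, so it belongs to $\mathcal F_L$. It equals $f^*$ for $|a|\ge h$. Hence
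$$\min_{\mathcal F_L}\mathcal E\le CL^{-d}.\tag{4}$$

*Tube defect.* Write $a=(a_1,a')$ and $u=(u_1,u')$. Let $\zeta(t)=\min\{1,(2-t)_+\}$ and set
$$v(a)=\Big(u_1(a)+2\zeta(2|a'|/h),\ \ u'(a)+\zeta(|a'|/h)\,a'/h\Big).$$
This map is $(C/h)$-Lipschitz. Since $u'$ is a positive multiple of $a'$, we have $|v|\ge1/2$ everywhere:

- If $|a'|\le h/2$, then $v_1\ge1$.
- If $h/2\le|a'|\le h$, then $|v'|\ge1/2$.
- If $|a'|\ge h$, then $|v|\ge|u|=1$.

Thus $g=\rho v/|v|$ belongs to $\mathcal F_L$. It satisfies $|g|=\rho$ everywhere and equals $f^*$ for $|a'|\ge2h$. Only the second term of (3) contributes, on a set of volume at most $Ch^{d-1}$. Hence
$$\mathcal E(g)\le C\beta L^{1-d}.\tag{5}$$
Since $V\circ g=-\rho\le-s_{\min}/2$, this proves (c).

*(a)* Suppose a minimizer $f$ has no zero. By Fact 1, each sphere $|a|=t$ with $t\in[1/2,3/4]$ contains a point $a_t$ at which $f(a_t)$ is a negative multiple of $a_t$. There $|f-f^*|\ge\rho\ge1/2$.

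The map $f^*$ is $C$-Lipschitz on $\{|a|\ge1/4\}$. So $|f-f^*|\ge1/4$ on a ball of radius $c/L$ around $a_t$, contained in $\{1/4\le|a|\le1\}$. Spacing the radii $t$ by $2c/L$ gives at least $c'L$ disjoint such balls.

For $|a|\ge1/4$, we have
$$|z-f^*(a)|^2=(|z|-\rho)^2+\frac{2\rho}{|a|}(|z||a|-z\cdot a)\le\frac{4M}{\beta}\,e(z,a).$$
Therefore $\mathcal E(f)\ge c\beta L^{1-d}$. This contradicts (4) when $\beta L$ is large. So $f$ has a zero, and $\max V\circ f=0$.

Equation (4) and $s-\rho\le\beta M$ also give $\int(|f|-s)^2\le C(L^{-d}+\beta^2)$, as stated in Section 4.

*(b)* For a minimizer $f$, let $\Delta=\max_a\big||f(a)|-\rho(a)\big|$, which is at most $C$. The function $|f|-\rho$ is $CL$-Lipschitz. Its absolute value is therefore at least $\Delta/2$ on a subset of $\mathcal A$ of volume at least $c(\Delta/L)^d$. By (3) and (5),
$$c\,\Delta^{d+2}L^{-d}\le\mathcal E(f)\le C\beta L^{1-d}.$$
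The value error is at most $\Delta+\beta M$, and $\beta\le(\beta L)^{1/(d+2)}$. ∎

**Proof of Proposition 4:** Let $h_*$ denote the right-hand side of the claimed identity.

*Lower bound.* Choose a critical point that attains $h_*$ and translate it to the origin. Let $H$ be the Hessian there. Let $E_+$ and $E_-$ be its positive and negative spectral subspaces, with orthogonal projections $\Pi_\pm$. For small $\delta$, the closed Euclidean ball $\mathbb B_\delta$ lies in $U$, and
$$V\ge V(0)\ \text{ on }E_+\cap\mathbb B_{2\delta},\qquad V\le V(0)\ \text{ on }E_-\cap\mathbb B_{2\delta}.$$

Take a unit vector $v$ with $|v^\top Hv|=2h_*$. For a well-posed loss, define $f_\sigma(u)=m(p)$, where $p$ is uniform on $\{u+\sigma v,\ u-\sigma v\}$. The unique minimizer of a jointly continuous function over a compact set is continuous in the parameters. So $f_\sigma(u)$ is continuous in $(u,\sigma)$, with $f_0(u)=u$. For small $\sigma$ we thus have $|f_\sigma(u)-u|\le\delta$ on $\mathbb B_\delta$.

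The map $u\mapsto\Pi_-(u-f_\sigma(u))$ sends $E_-\cap\mathbb B_\delta$ into itself. At a Brouwer fixed point we have $\Pi_-f_\sigma(u)=0$. Then $f_\sigma(u)\in E_+\cap\mathbb B_{2\delta}$, so
$$V(f_\sigma(u))\ge V(0)\ge V(u).$$
Exchanging $E_+$ and $E_-$ gives a point with the reverse inequality. The argument is also valid when one subspace is $\{0\}$.

Since $\mathbb B_\delta$ is connected, some $u\in\mathbb B_\delta$ has $V(f_\sigma(u))=V(u)$. At this point the bias is
$$\Big|V(u)-\frac{V(u+\sigma v)+V(u-\sigma v)}2\Big|\ge\sigma^2\big(h_*-C(\delta+\sigma)\big).$$
Let $\sigma\to0$ and then $\delta\to0$.

*A criterion for well-posedness.* Suppose $\ell$ is continuous, is smooth near the diagonal, vanishes on it, and satisfies $\ell(z,y)\ge\kappa|z-y|^2$ for some $\kappa>0$. Its Hessian in $z$ is at least $2\kappa I$ at $(u,u)$ for $u\in U$. It is therefore positive definite in a uniform neighborhood of these points.

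For $Y=u+\xi$ with law in $\mathcal P_\sigma$, we have $\mathbb E\ell(z,Y)\ge\kappa|z-u|^2$ and $\mathbb E\ell(u,Y)\le C\sigma^2$. So all minimizers lie in a ball of radius $C\sigma$ around $u$. For small $\sigma$, this ball is interior to $\mathcal Z$ and the expected loss is strictly convex on it. Thus $\ell$ is well posed, and its minimizer $m$ is a stationary point with $|m-u|\le C\sigma$.

*Upper bound.* Fix $\varepsilon>0$. Choose open balls around the critical points in $U$ on which $\frac12\|\nabla^2V\|_{\rm op}\le h_*+\varepsilon$. Let $\chi$ be a smooth $[0,1]$-valued function, compactly supported in $\{\nabla V\ne0\}$ and equal to 1 on the part of $U$ outside these balls.

With $n=\nabla V(y)/|\nabla V(y)|$, define
$$T_y(v)=\frac{\chi(y)}{|\nabla V(y)|}\int_0^{n\cdot v}(v-tn)^\top\nabla^2V(y)\,(v-tn)\,dt,$$
and set $T_y=0$ where $\nabla V(y)=0$. This is a homogeneous cubic in $v$ whose coefficients are smooth in $y$. Replacing $v$ by $v+sn$ amounts to changing the lower limit of integration to $-s$. Differentiating in $s$ gives
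$$\nabla V(y)\cdot\nabla T_y(v)=\chi(y)\,v^\top\nabla^2V(y)\,v.\tag{6}$$

The loss
$$\ell(z,y)=\max\Big\{\tfrac12|z-y|^2,\ |z-y|^2-T_y(z-y)\Big\}$$
equals its second argument near the diagonal, so it meets the criterion. Stationarity reads $2(m-u)=\mathbb E\nabla T_Y(m-Y)$. The right-hand side is $O(\sigma^2)$, so $m-Y=-\xi+O(\sigma^2)$. Since $\nabla T_y$ is a homogeneous quadratic,
$$2(m-u)=\mathbb E\nabla T_u(\xi)+O(\sigma^3).$$
By (6) and Taylor expansion, uniformly over $\mathcal P_\sigma$,
$$V(m)-\mathbb EV(Y)=-\tfrac12(1-\chi(u))\,\mathbb E\big[\xi^\top\nabla^2V(u)\xi\big]+O(\sigma^3).$$
Hence $\limsup_{\sigma\to0}B_\ell(\sigma)/\sigma^2\le h_*+\varepsilon$.

*No critical points.* Now $\chi$ can be chosen equal to 1 on a neighborhood of $U$. Let $\Phi_t$ be the flow of the smooth, compactly supported field $X=\chi\nabla V/|\nabla V|^2$, and set
$$\ell(z,y)=(V(z)-V(y))^2+\big|\Phi_{V(y)-V(z)}(z)-y\big|^2 .$$
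This loss is smooth and at most $C|z-y|^2$ on $\mathcal Z\times\mathcal Z$. It meets the criterion because
$$|z-y|\le\sup|X|\cdot|V(z)-V(y)|+\big|\Phi_{V(y)-V(z)}(z)-y\big| .$$

For small $\sigma$ and $t$, we have $V(\Phi_t(m))=V(m)+t$. By the group property of the flow, replacing $m$ by $\Phi_t(m)$ leaves the second term of $\ell$ unchanged. So $t=0$ locally minimizes $\mathbb E(V(m)+t-V(Y))^2$, which gives $V(m)=\mathbb EV(Y)$. ∎

### A.2 Results from degree theory

Besides Brouwer's fixed point theorem, we use two standard consequences of the Brouwer degree (Lloyd, 1978).

**Fact 1.** *Let $B\subset\mathbb R^d$ be compact and convex with $0$ in its interior, and let $f:B\to\mathbb R^d$ be continuous. If the segment from $a$ to $f(a)$ avoids $0$ for every $a\in\partial B$, then $f$ has a zero.*

This follows from homotopy invariance, by comparison with the identity.

**Fact 2.** *Let $G,g:\mathcal A\to\mathbb R^d$ be continuous and equal on $\partial\mathcal A$. If $G$ is injective, then $g(\mathcal A)\supseteq G(\mathcal A)$.*

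An injective continuous map has degree $\pm1$ at the image of each interior point. The degree depends only on boundary values, and a value with nonzero degree is attained.
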